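# From n to λn: A Sharp Size-Generalization Law for Graph Transformers on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Size-generalization guarantees for Transformers usually rest on convergence: outputs on growing samples approach a limit, so one large training size represents all the others. We show that this fails for shortest-path attention on graphs of bounded average degree, and we find the law that replaces it. Let the graphs be sampled from a sparse graphon with branching number $\lambda>1$, which for Erdős–Rényi graphs is the mean degree. We identify the asymptotic output of Transformers of any fixed depth, uniformly over a Lipschitz class. For the usual distance biases it is a *periodic function of $\log_\lambda n$*. For a linear bias it can be nonconstant exactly when the slope lies strictly between $0$ and $\log\lambda$. More generally, we characterize all monotone biases whose outputs converge. This yields a sharp threshold for learning. Training on sizes in $[N,rN]$ gives generalization to all larger sizes if $r\ge\lambda$. If $r<\lambda$, no learning rule has such a guarantee, however large $N$ is.

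## 1 Introduction

A graph Transformer treats vertices as tokens and learns about edges through positional encodings. A standard choice is to add a function of the shortest-path distance to each attention logit. This may be a learned table (Ying et al., 2021), a hard cutoff (Yun et al., 2026), or a linear penalty in the style of ALiBi (Press et al., 2022; Hou and Tang, 2026). Attention has quadratic cost, so one would like to train on small graphs and deploy on large ones.

Guarantees for geometric inputs generally proceed by comparing the output on a sample with the output on a limit object (Levin et al., 2025; Porras-Valenzuela et al., 2026; Levin and Chandrasekaran, 2026). Alokhina and Li (2025) did this for Transformers whose relative positional encodings are *stable*, meaning that their entries concentrate around a limit kernel. They verified stability for random-walk encodings when the average degree is a power of $n$ above $\sqrt n$. They also observed that shortest-path distance is unstable and generalizes worse in an experiment. They asked which encodings are stable, and named resistance distance as an open case.

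Instability of individual entries does not decide whether a Transformer generalizes, because attention averages over many entries. The question is especially unclear at bounded average degree. There typical distances grow like $\log n$, and the softmax weighs a few nearby vertices against order $n$ distant ones. Which distance encodings generalize in this regime, and which training sizes do they need?

**Main Contribution.** We answer both questions for sparse graphons.

- We construct a continuous tokenset, whose tokens are random trees, that describes the output of every Transformer in the class. It depends on $n$, and for the usual biases the dependence is log-periodic (Theorem 1).
- We give a necessary and sufficient condition on a monotone bias for all outputs to converge (Theorem 2).
- We show that a training window of ratio $\lambda$ suffices and that no smaller ratio does (Theorem 3).

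We also show that these Transformers are asymptotically local algorithms, and that resistance encodings do converge on sparse Erdős–Rényi graphs. All statements are asymptotic in the graph size. We do not prove rates in $n$.

## 2 Preliminaries

We write $d(i,j)$ for graph distance, and $B_t(i)$ and $S_t(i)$ for the ball and sphere of radius $t$. Hidden states lie in $Q=[-1,1]^{d_h}$, and features are padded with zeros when needed.

**The Data Model.**

**Definition 1 (Sparse graphon).** A sparse graphon $\mathcal T=(\chi,\mu,\kappa,\mathrm f)$ consists of a standard probability space $(\chi,\mu)$, a bounded symmetric measurable kernel $\kappa\ge0$, and measurable features $\mathrm f:\chi\to Q$. The sample $G_n$ has $n$ vertices with independent types $X_i\sim\mu$ and features $\mathrm f(X_i)$. Each edge $ij$ is present independently with probability $\kappa(X_i,X_j)/n$.

**The Transformer Architecture.**

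**Definition 2 (Distance bias).** A bias is a non-increasing function $w:\{0,1,\dots\}\to[0,1]$ with $w(0)=1$. It adds $\log w(d(i,j))$ to the logit, and disconnected pairs receive weight $0$. The bias is *regular with rate $q$* if $w(t+1)/w(t)\to q$, where $0/0=0$.

Hard masks $\mathbf 1[t\le R]$ have rate $0$. The linear bias $w(t)=e^{-\alpha t}$ has rate $e^{-\alpha}$. Constant and power-law weights have rate $1$.

**Definition 3 (Transformer).** Fix a clipping radius $T$. An attention head assigns to each token $x$ a finite nonzero *base measure* $\beta_x$ on pairs $(y,t)$, where $y$ is a token and $t\in\{0,\dots,T\}$. On a graph,
$$\beta_i=\sum_j w(d(i,j))\,\delta_{(j,\;d(i,j)\wedge T)} .$$
We also allow *unbiased* heads, which give weight $1$ to all pairs, connected or not. A head maps a hidden state $h$ to
$$o(x)=\frac{\int e^{\mathsf{logit}(h(x),h(y),t)}\,\mathsf v(h(y),t)\,d\beta_x(y,t)}{\int e^{\mathsf{logit}(h(x),h(y),t)}\,d\beta_x(y,t)} .$$
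Starting from $h^{(0)}=\mathrm f$, a layer with $H$ heads sets
$$h^{(k+1)}(x)=\mathsf{upd}\big(h^{(k)}(x),o_1(x),\dots,o_H(x)\big).$$
The output $\Theta$ is $\mathsf{pool}$ applied to the mean of $h^{(K)}$ over tokens. All maps and biases may vary across heads and layers.

Learned distance tables are part of $\mathsf{logit}$. Residual connections and feed-forward blocks are part of $\mathsf{upd}$.

**Supervised Learning.** There are $\Gamma$ classes with probabilities $\nu_\gamma$. Class $\gamma$ has a graphon $\mathcal T^\gamma$ and a labeling Transformer $\Theta^*_\gamma$. Constant labeling maps give the labels used by Alokhina and Li (2025).

A training example is generated by drawing $\gamma$, an independent uniform $U\in[0,1]$, and a graph $G$ of size $\lfloor Nr^U\rfloor$ from $\mathcal T^\gamma$. Its label is $\Theta^*_\gamma(G)$. Here $N$ is an integer and $r\ge1$ is the *window ratio*.

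Fix a Lipschitz loss $\mathcal L:[-1,1]^2\to[0,1]$. Let $\mathcal R_{\rm emp}(\Theta)$ be the average loss on $m$ independent examples, and put
$$\mathcal R_n(\Theta)=\sum_\gamma\nu_\gamma\,\mathbb E\,\mathcal L\big(\Theta(G_n^\gamma),\Theta^*_\gamma(G_n^\gamma)\big),\qquad \mathcal R_{N,r}(\Theta)=\mathbb E_U\,\mathcal R_{\lfloor Nr^U\rfloor}(\Theta).$$

## 3 Main Results

**Assumptions.** Let $\mathcal Kg(x)=\int\kappa(x,y)g(y)\,d\mu(y)$.

**Definition 4 (Admissible graphon).** A graphon is admissible if the kernel of some power of $\mathcal K$ is everywhere bounded below by a positive constant, and the *branching number* $\lambda=\|\mathcal K\|_{L^2\to L^2}$ exceeds $1$. We write $\varphi$ for the positive eigenfunction with $\mathcal K\varphi=\lambda\varphi$ and $\int\varphi^2d\mu=1$.

This includes supercritical Erdős–Rényi graphs and supercritical block models with positive connection rates. No continuity of $\kappa$ is needed.

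**Definition 5 (Hypothesis class).** Fix $K,H,d_h,T$, a constant $L\ge 1$, and the bias of each head. The class $\mathcal H$ contains all Transformers whose maps $\mathsf{logit},\mathsf v,\mathsf{upd},\mathsf{pool}$ are $L$-Lipschitz in their continuous arguments and take values in $[-L,L]$, $Q$, $Q$, $[-1,1]$ respectively.

We now build the limit object. Let $\pi$ be the law of the following rooted tree $\tau$. The root has type drawn from $\mu$. The types of the children of a type-$x$ vertex form a Poisson process with intensity $\kappa(x,y)\,d\mu(y)$. Write $|v|$ for the depth of $v$ and $(\tau,v)$ for $\tau$ re-rooted at $v$. Set
$$W_t(\tau)=c\,\lambda^{-t}\sum_{|v|=t}\varphi(X_v),\qquad c=\sqrt{\lambda/(\lambda-1)} .$$
This is a nonnegative martingale. Its limit $W(\tau)$ measures how fast the neighborhood of the root grows.

For a bias $w$, put $\Delta(t)=w(t)-w(t+1)$ and $\Delta(\infty)=\lim_t w(t)$, and define
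$$\Phi_n(u)=\sum_{0\le t<\infty}\Delta(t)\big(1-e^{-\lambda^tu/n}\big)+\Delta(\infty)\mathbf 1[u>0].$$
Call $w$ *summable* if $\sum_t w(t)\lambda^t<\infty$.

**Definition 6 (Tree tokenset).** The tokenset $\mathcal T_n$ has tokens $\tau\sim\pi$, each carrying the feature of its root. A head with bias $w$ has base measure
$$\beta_\tau=\begin{cases}\sum_{v\in\tau}w(|v|)\,\delta_{((\tau,v),\,|v|\wedge T)}&\text{if $w$ is summable or $\tau$ is finite,}\\[2pt] \Phi_n\big(W(\tau)W(\tau')\big)\,d\pi(\tau')\otimes\delta_T&\text{otherwise.}\end{cases}$$
An unbiased head has base measure $\pi\otimes\delta_T$.

**Main Theorems.** All graphons below are admissible.

**Theorem 1 (Asymptotics of the outputs).** For arbitrary biases,
$$\mathbb E\sup_{\Theta\in\mathcal H}|\Theta(G_n)-\Theta(\mathcal T_n)|\to0 .$$
If all biases are regular, there are $1$-periodic functions $F_\Theta$, Lipschitz uniformly in $\Theta$, such that
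$$\mathbb E\sup_{\Theta\in\mathcal H}|\Theta(G_n)-F_\Theta(\log_\lambda n)|\to0 .$$
Every $F_\Theta$ is constant unless some head has rate in $(1/\lambda,1)$.

For $w(t)=e^{-\alpha t}$ and a query in the giant component, there are four regimes.

| Slope | Limiting weight of a key $\tau'$ | Dependence on $n$ |
|---|---|---|
| $\alpha>\log\lambda$ | supported on the query's own tree | none |
| $\alpha=\log\lambda$ | proportional to $W(\tau')$ | none |
| $0<\alpha<\log\lambda$ | proportional to $\sum_{j\in\mathbb Z}e^{-\alpha j}\big(1-e^{-\lambda^jW(\tau)W(\tau')/n}\big)$ | log-periodic |
| $\alpha=0$ | uniform on the giant component | none |

Let $\mathcal A_w$ be the set of Transformers, of any size and Lipschitz constant, whose heads use $w$ or hard masks.

**Theorem 2 (Characterization of convergent biases).** The output $\Theta(G_n)$ converges in distribution for every $\Theta\in\mathcal A_w$ if and only if
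$$\frac{w(t)\lambda^t}{\sum_{s\le t}w(s)\lambda^s}\to0\qquad\text{or}\qquad\frac{w(t+1)}{w(t)}\to1 .\tag{1}$$
In that case the limit is a constant. If $w$ is regular with rate in $(1/\lambda,1)$, then the functions $F_\Theta$ of two-layer $\Theta\in\mathcal A_w$ are uniformly dense among continuous $1$-periodic functions into $[-1,1]$.

**Theorem 3 (The training window).**

**(a)** Let all biases be regular, let $\Theta^*_\gamma\in\mathcal H$, and let $r\ge\max_\gamma\lambda_\gamma$. There is a function $\varepsilon\ge0$ of the training draw such that, simultaneously for all $\Theta\in\mathcal H$,
$$\sup_{N'\ge N}\mathcal R_{N',r}(\Theta)\le2\mathcal R_{\rm emp}(\Theta)+\varepsilon,\qquad \sup_{n\ge N}\mathcal R_n(\Theta)\le C\sqrt{\mathcal R_{\rm emp}(\Theta)+\varepsilon}.$$
It satisfies $\mathbb E\varepsilon\le\delta_N+C\sqrt{\Gamma/m}$, where $\delta_N\to0$ does not depend on $m$, and $C$ depends on neither $m$ nor $N$.

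**(b)** Take one class, with any admissible graphon. Let $w$ be regular with rate in $(1/\lambda,1)$, and let $1\le r<\lambda$. There is a two-layer class $\mathcal H\subset\mathcal A_w$ such that, for every $m$ and every learning rule, the learned predictor $\hat\Theta$ satisfies
$$\liminf_{N\to\infty}\ \sup_{\Theta^*\in\mathcal H}\ \limsup_{n\to\infty}\ \mathbb E\,|\hat\Theta(G_n)-\Theta^*(G_n)|\ge1 .$$

In (b) the predictor need not be a Transformer. Always predicting $0$ has error at most $1$, so below the threshold the training data give no worst-case advantage.

**Corollary 1 (Locality).** For every $\epsilon>0$ there is a radius $R$ with the following property. For all large $n$ and every $\Theta\in\mathcal H$, some function $g$ of the edges and features in $B_R(i)$ satisfies $\mathbb E\,\frac1n\sum_i\|h^{(K)}(i)-g(i)\|\le\epsilon$.

For example, in the symmetric two-block model with constant features, the shape of $\tau$ is independent of the root's block. The hidden states are then asymptotically uncorrelated with the blocks at every signal strength, although the distance matrix determines the whole graph.

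### 3.1 Comparison with Earlier Work

Adam-Day et al. (2024) proved that mean-aggregation networks and graph Transformers with random-walk vertex encodings converge to constants on several random graph models, including sparse Erdős–Rényi graphs. Their example of non-convergence alternates between two edge densities. Theorem 2 shows that shortest-path biases break the convergence law on $G(n,\lambda/n)$ itself.

Yehudai et al. (2021) explain failures of size generalization in message-passing networks by a shift in local structure. In our setting the local structure converges, so the mechanism is different. Deberaldini Netto et al. (2026) ask whether attention has a stable graphon limit, and test this on pre-softmax scores. We derive the limiting attention weights from the input model and find a regime in which they have no single limit.

The probabilistic source of the oscillation is known. Typical distances in sparse random graphs are governed by products of martingale limits, and after centering they converge only along geometric subsequences (van der Hofstad et al., 2005; van den Esker et al., 2008; see also Sienkiewicz et al., 2007). Our pairing of a long forward exploration with a short backward one follows an idea of Barbour and Reinert (2013). Attention requires a version that holds at every radius with relative error, and that tracks the neighborhoods of the keys. We prove that version below.

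## 4 Proof Overview

A monotone bias is a mixture of balls:
$$w(d(i,j))=\sum_{0\le t\le\infty}\Delta(t)\,\mathbf 1[j\in B_t(i)],\tag{2}$$
where $B_\infty(i)$ is the component of $i$. It therefore suffices to understand sums over balls.

A *local function* is a bounded measurable function of the rooted, typed subgraph induced on a ball of fixed radius. Let $I$ be a uniform vertex. We couple $(G_n,I)$ with $\tau\sim\pi$ so that their balls of each fixed radius agree with probability tending to $1$. Convergence to a function of $\tau$ always refers to this coupling.

For $z\in[0,\infty]$ define
$$\psi_z(u)=\frac{1-e^{-zu}}{z\wedge1},\qquad\psi_0(u)=u,\qquad\psi_\infty(u)=\mathbf 1[u>0].$$
This is continuous in $z$, and $1-e^{-u}\le\psi_z(u)\le1+u$.

**Lemma 1 (Sums over balls).** Suppose that along a sequence of sizes $t_n\to\infty$ and $\lambda^{t_n}/n\to z\in[0,\infty]$, with $t_n=\infty$ allowed. For every local $f$,
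$$\frac1{\lambda^{t_n}\wedge n}\sum_{j\in B_{t_n}(I)}f(j)\longrightarrow\int\psi_z\big(W(\tau)W(\tau')\big)f(\tau')\,d\pi(\tau')\quad\text{in }L^2 .$$

By (2), a non-summable head is described by its *profile*, the probability measure on $[0,\infty]$ given by
$$\xi_n=\frac1{M(n)}\sum_{0\le t\le\infty}\Delta(t)(\lambda^t\wedge n)\,\delta_{\lambda^t/n},\qquad M(x)=\sum_{0\le t\le\infty}\Delta(t)(\lambda^t\wedge x).$$
Indeed, with $\Psi_\xi=\int\psi_z\,d\xi(z)$ we have $\Phi_n=M(n)\Psi_{\xi_n}$.

We show by induction over layers that outputs converge whenever the profiles do. Conversely, two layers can distinguish any two profiles. The profile is supported on a geometric lattice that slides as $n$ grows, so it converges only if its mass escapes to $0$ or to $\infty$. These are the two cases of (1). For rates in $(1/\lambda,1)$ the mass stays on the lattice, which returns to its position when $n$ is multiplied by $\lambda$. Theorem 3 then reduces to whether the training window covers a full period.

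### 4.1 Stable Positional Encodings

The proof shows that a convergent shortest-path head has one of three limits on the giant component: local, weighted by $W$, or uniform. Resistance distance, used as an encoding by Zhang et al. (2023), is not confined to a lattice and has no periodic regime in the following setting.

A *resistance head* is an unbiased head whose logit and value take the extra Lipschitz argument $\varsigma(\mathrm{Res}(i,j))$. Here $\mathrm{Res}$ is effective resistance, $\varsigma(x)=x/(1+x)$, and $\varsigma(\infty)=1$. Let $\varrho(\tau)\in[0,\infty]$ be the resistance from the root to infinity.

**Proposition 1.** If $\kappa\equiv\lambda>1$, Theorem 1 remains true with resistance heads added. On the tree tokenset their extra argument is $\varsigma(\varrho(\tau)+\varrho(\tau'))$, which does not depend on $n$.

This is a short consequence of our framework and a theorem of Grimmett and Kesten (1984).

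## 5 An Example

The Lipschitz constant needed in Theorem 3(b) depends on $\lambda$ and $r$, and it may be large. We now give a task with fixed labels on which a single head with unit constants oscillates.

Let $\chi=\{\pm1\}$ be uniform and $\mathrm f(x)=x$. There are two equally likely labels $y=\pm1$, with
$$\kappa_y(x,x')=\lambda\,\varphi_y(x)\varphi_y(x'),\qquad\varphi_y(x)=\sqrt{1+xy/2}.$$
The label says which feature value has the higher mean degree. Let all heads of $\mathcal H$ have linear biases with positive slopes. Let $\Theta_0$ use one first-layer head with zero logits to average the features, and output the mean of the result.

**Proposition 2.** There is $\eta>0$, depending only on the slope of that head, such that for every $\epsilon>0$ and all sufficiently large $\lambda$,
$$y\,F^y_{\Theta_0}(0)\ge\eta\quad(y=\pm1),\qquad\sup_{\Theta\in\mathcal H}\big|F^+_\Theta(\tfrac12)-F^-_\Theta(\tfrac12)\big|\le\epsilon .$$

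So if $L\ge1/\eta$, a rescaled and clipped $\Theta_0$ has vanishing error at the sizes $\lfloor\lambda^k\rfloor$. At the sizes $\lfloor\lambda^{k+1/2}\rfloor$, *every* member of $\mathcal H$ has mean absolute error at least $1-\epsilon/2-o(1)$.

## 6 Discussion and Outlook

For shortest-path attention on sparse random graphs, larger training graphs do not by themselves remove the generalization gap. The training sizes must also span a factor $\lambda$. For linear biases one can instead avoid the issue by choosing all nonzero slopes above $\log\lambda$, which makes those heads local.

Our results concern fixed depth, bounded kernels, and biases whose tails are fixed before training. Rates in $n$, learned slopes, and heavy-tailed degrees remain open. We have not measured the size of the effect on real networks.

---

# Appendix

**Overview.** Appendix A collects basic estimates. Appendix B proves Lemma 1, the three theorems and Corollary 1. Appendices C and D prove the two propositions.

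## A Preliminaries

Let $b=\sup\kappa$ and assume $n\ge2b$. Constants $C$ may depend on the graphon and on $\mathcal H$. We abbreviate $W=W(\tau)$ and $W'=W(\tau')$. In a graph, $W_t(i)=c\lambda^{-t}\sum_{v\in S_t(i)}\varphi(X_v)$.

The operator $\mathcal K$ is compact and self-adjoint, and it maps $L^2$ boundedly into $L^\infty$. Apply the Perron–Frobenius (Jentzsch) theorem to the power of $\mathcal K$ with positive kernel. It shows that $\varphi$ is bounded above and away from zero, and that for some $\rho\in(1/\lambda,1)$,
$$\|\lambda^{-t}\mathcal K^tg-\langle g,\varphi\rangle\varphi\|_\infty\le C\rho^t\|g\|_\infty .\tag{3}$$

A *perturbed sample* has between $n-\sqrt n$ and $n$ vertices. Its types are i.i.d. with a $\mu$-density within $n^{-1/2}$ of $1$, and its edge probabilities are $\kappa/n$. In particular, $G_n$ is a perturbed sample.

**Lemma A.1 (Moments).** For every integer $p\ge1$, every perturbed sample satisfies $\mathbb E|B_t(I)|^p\le C_p(\lambda^t\wedge n)^p$. Given any root type, $\mathbb E|B_t(\tau)|^p\le C_p\lambda^{pt}$.

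*Proof.* Consider a rooted tree with $e$ edges, built by attaching $p$ paths one after another. Integrate out the paths in reverse order, using $\|\mathcal K^s1\|_\infty\le C\lambda^s$. The expected number of copies rooted at $I$ in $G_n$, or at the root of $\tau$, is at most
$$C_p\lambda^e.\tag{4}$$
A perturbed sample costs an extra factor $(1+n^{-1/2})^e$. There we may assume $\lambda^t\le n$, so this factor is bounded for $e\le pt$.

Any $p$ vertices of $B_t$ span such a tree inside the breadth-first tree. Each path starts at some depth $s$, where there are at most $p$ possible attachment points, and has length at most $t-s$. The moment is therefore at most $C_p\big(\sum_{s\le t}\sum_{l\le t-s}\lambda^l\big)^p\le C_p\lambda^{pt}$. ∎

Hence $W_t\to W$ in every $L^p$. By the Paley–Zygmund inequality, $\Pr[W>0]$ is bounded below uniformly over root types. On survival, the conditional probability of $\{W>0\}$ given the first $t$ generations thus stays bounded below. Lévy's zero–one law gives
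$$\{W>0\}=\{\tau\text{ is infinite}\}\quad\text{almost surely.}\tag{5}$$

**Local convergence.** The radius-$R$ balls around finitely many independent uniform vertices are disjoint with probability tending to $1$. They converge jointly, in total variation, to the balls of independent copies of $\tau$. This is the standard branching approximation (see Bollobás et al., 2007). While boundedly many vertices have been explored, the new neighbors of a vertex form a binomial process within $O(1/n)$ of the required Poisson process, and an extra edge among discovered vertices has probability $O(1/n)$.

Letting $R$ grow slowly gives the coupling of Section 4. Using two roots gives
$$\frac1n\sum_jf(j)\to\int f\,d\pi\quad\text{in $L^2$, for local }f.\tag{6}$$
Local functions are dense in $L^2(\pi)$.

For a symmetric array $a\ge0$ and a vertex function $e\ge0$, both allowed to depend on the graph, exchanging sums gives
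$$\mathbb E\sum_ja(I,j)e(j)=\mathbb E\Big[e(I)\sum_ja(I,j)\Big]\le\|e(I)\|_2\,\Big\|\sum_ja(I,j)\Big\|_2 .\tag{7}$$
Passing to the limit yields $\int\sum_{|v|\le R}e(\tau,v)\,d\pi=\int e\,|B_R|\,d\pi$, first for local $e$ and then for all measurable $e\ge0$. In particular, re-rooting preserves null sets, so Definition 6 makes sense almost everywhere.

**Lemma A.2 (Perturbation).** Evaluate two members of $\mathcal H$ on the same tokens. Suppose that their maps differ by at most $\delta$ in supremum norm, and that their base measures differ by densities in $[e^{-\delta},e^\delta]$. Then their hidden states and outputs differ by at most $C\delta$.

*Proof.* Changing all log-weights by at most $\epsilon$ changes a normalized attention measure by at most $\min(2,e^{2\epsilon}-1)\le C\epsilon$ in total variation. So the supremum errors of successive layers satisfy $e_{k+1}\le C(e_k+\delta)$, with $e_0=0$. ∎

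## B Deferred Proofs of the Main Results

### B.1 Growth of Balls

**Lemma B.1.** In a perturbed sample, for bounded $g:\chi\to\mathbb R$ and $s\le u$,
$$\mathbb E\Big|\lambda^{-u}\!\!\sum_{v\in B_u(I)}\!\!g(X_v)-cW_s(I)\langle g,\varphi\rangle\Big|\le C\|g\|_\infty\Big(\lambda^{-s/2}+\rho^{u-s}+\frac{\lambda^u}n+\frac u{\sqrt n}\Big).$$

*Proof.* Let $Y_t(g)=\sum_{v\in S_t(I)}g(X_v)$. Condition on $S_0,\dots,S_t$ and their types. The remaining types are i.i.d., with their law tilted by $\prod_{v\in B_{t-1}}(1-\kappa(X_v,\cdot)/n)$. This product lies between $\max(e^{-2b},1-b|B_t|/n)$ and $1$. Their $\mu$-density is therefore $1+O(|B_t|/n+n^{-1/2})$.

A remaining vertex of type $y$ joins $S_{t+1}$ independently, with probability
$$\frac1n\sum_{v\in S_t}\kappa(X_v,y)+O(|S_t|^2/n^2),$$
which is at most $b|S_t|/n$. So $Y_{t+1}(g)$ has conditional variance at most $b\|g\|_\infty^2|S_t|$ and conditional mean
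$$Y_t(\mathcal Kg)+O\big(\|g\|_\infty|S_t|(|B_t|/n+n^{-1/2})\big).$$
By Lemma A.1,
$$\mathbb E|Y_{t+1}(g)-Y_t(\mathcal Kg)|\le C\|g\|_\infty\lambda^t\big(\lambda^{-t/2}+\lambda^t/n+n^{-1/2}\big).$$

Fix $k\in[s,u]$. Apply this bound to $\mathcal K^{k-1-t}g$, sum over $s\le t<k$, and apply (3) to $Y_s(\mathcal K^{k-s}g)$. We obtain
$$\mathbb E\big|\lambda^{-k}Y_k(g)-c^{-1}W_s(I)\langle g,\varphi\rangle\big|\le C\|g\|_\infty\big(\lambda^{-s/2}+\rho^{k-s}+\lambda^k/n+k/\sqrt n\big).$$
Sum over $k$ with weights $\lambda^{k-u}$. The weights total $c^2+O(\lambda^{s-u})$, and the spheres of radius below $s$ contribute $O(\lambda^{s-u}\|g\|_\infty)$. Since $\rho>1/\lambda$, the claim follows. ∎

Letting $n\to\infty$, then $u\to\infty$, then $s\to\infty$ gives
$$\lambda^{-u}|B_u(\tau)|\to c_1W\quad\text{in }L^1,\qquad c_1=c\langle1,\varphi\rangle.\tag{8}$$
In particular, $W$ is determined by the shape of the tree.

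### B.2 Proof of Lemma 1

We may assume $0\le f\le1$. Write $t=t_n$ and $z_n=\lambda^t/n$.

**The case $z<\infty$.** Put $e_z(x)=(1-e^{-zx})/z$ and $e_0(x)=x$. These functions are $1$-Lipschitz on $[0,\infty)$, and $\psi_z=\max(1,z)e_z$. It suffices to show that $Z_n\to Z$ in $L^2$, where
$$Z_n=\lambda^{-t}\sum_{j\in B_t(I)}f(j),\qquad Z=\int e_z(WW')f(\tau')\,d\pi(\tau').$$
We will prove that, for local $g$ and $p\in\{1,2\}$,
$$\mathbb E[g(I)Z_n^p]\to\mathbb E[g(\tau)Z^p].\tag{9}$$
Expanding the square then gives $\|Z_n-g(I)\|_2\to\|Z-g\|_2$. Hence $\limsup\|Z_n-Z\|_2\le2\|Z-g\|_2$, which can be made arbitrarily small.

Let $J_1,\dots,J_p$ be further independent uniform vertices. Then
$$\mathbb E[g(I)Z_n^p]=z_n^{-p}\,\mathbb E\Big[g(I)\prod_{a\le p}f(J_a)\mathbf 1[d(I,J_a)\le t]\Big].\tag{10}$$

*Step 1: remove the neighborhoods of the keys.* Fix $R$ larger than the radii of $f$ and $g$. Let $V=\bigcup_aB_R(J_a)$ and $G'=G_n-V$. Primes on $B$, $g$ and $W_R$ denote evaluation in $G'$. Let $\mathcal G$ record the $J_a$ and the typed graph induced on $V$. Let $D$ be the event that the balls $B_R(J_a)$ are disjoint, $|V|\le n^{1/3}$, and $I\notin V$.

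The only information that $\mathcal G$ gives about the outside vertices is that they have no edges to $\bigcup_aB_{R-1}(J_a)$. On $D$ this tilts their type density by $1+O(n^{-2/3})$. Thus, conditionally on $\mathcal G$ and $D$, the graph $G'$ is a perturbed sample for large $n$, and $I$ is uniform in it. Given also $G'$ and its types, the edges between $S_R(J_a)$ and $G'$ are independent with their original probabilities.

Let $u=t-R-1$, and let $E_a$ be the event that an edge joins $S_R(J_a)$ to $B'_u(I)$. Clearly $E_a$ implies $d(I,J_a)\le t$. We claim that
$$g(I)\prod_a\mathbf 1[d(I,J_a)\le t]=\mathbf 1_D\,g'(I)\prod_a\mathbf 1_{E_a}\tag{11}$$
unless one of the following occurs.

- $|V|>n^{1/3}$. By ninth moments this has probability $O_R(n^{-3})$.
- $p=1$ and $d(I,J_1)\le2R$. This has probability $O_R(1/n)$.
- $p=2$ and one of $J_1,J_2$ lies within distance $2R$ of a path of length at most $t$ from $I$ to the other. This requires such a path with a branch of length at most $2R$. By (4) the probability is $O_R(t\lambda^t/n^2)$.

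If some $d(I,J_a)>t$, both sides of (11) vanish. Otherwise, outside the listed events, $D$ holds and $B_R(I)$ misses $V$, so $g'(I)=g(I)$. Moreover, a geodesic from $I$ to $J_a$ stays in $G'$ until it enters $S_R(J_a)$, so $E_a$ holds. This proves the claim. Since $t\to\infty$, each listed probability is $o(z_n^p)$.

*Step 2: reveal the connecting edges.* Put
$$g_a=\sum_{v\in S_R(J_a)}\kappa(X_v,\cdot),\qquad A_a=\lambda^{-t}\sum_{v\in B'_u(I)}g_a(X_v).$$
On $D$ the events $E_a$ involve disjoint sets of edges, so they are conditionally independent. Since $-\log(1-x)=x(1+O(1/n))$ for $0\le x\le b/n$, the conditional probability of $E_a$ is $(1+O(1/n))\,z_ne_{z_n}(A_a)$. Thus (10) equals
$$\mathbb E\Big[(1+O(1/n))\,\mathbf 1_D\,g'(I)\prod_af(J_a)\,e_{z_n}(A_a)\Big]+o(1).\tag{12}$$

*Step 3: apply the growth estimate.* We have
$$\langle g_a,\varphi\rangle=\lambda^{R+1}W_R(J_a)/c,\qquad\|g_a\|_\infty\le C\lambda^RW_R(J_a).$$
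Set $\tilde A_a=W'_R(I)W_R(J_a)$. Apply Lemma B.1 conditionally, with $s=R$. Since $u\to\infty$, $u=O(\log n)$ and $\lambda^u/n\le z_n\lambda^{-R}$, we get
$$\|\mathbf 1_D(A_a-\tilde A_a)\|_1\le C_z\lambda^{-R/2}+o(1).$$

We also have $A_a\le CW_R(J_a)\lambda^{-u}|B'_u(I)|$. So Lemma A.1, applied first conditionally, bounds the fourth moments of $\mathbf 1_DA_a$ and $\mathbf 1_D\tilde A_a$ uniformly in $R$ and $n$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ and Cauchy–Schwarz now let us replace $A_a$ by $\tilde A_a$ in (12), at a cost of $O(\lambda^{-R/6})+o(1)$.

With probability tending to $1$, the event $D$ holds and $B'_R(I)=B_R(I)$. By local convergence and the fourth-moment bound, the resulting expression tends to
$$\mathbb E\Big[g(\tau)\prod_af(\tau_a)\,e_z\big(W_R(\tau)W_R(\tau_a)\big)\Big],$$
where the trees are independent. Letting $R\to\infty$ proves (9).

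**The case $z=\infty$.** The normalized sum lies in $[0,1]$, so convergence in probability suffices.

Fix $z_0\ge1$. For large $n$ the ball $B_t(I)$ contains a ball $B_{t'}(I)$ with $\lambda^{t'}/n\in[z_0,\lambda z_0]$. The finite case, applied along subsequences, gives the lower bound $\int(1-e^{-z_0WW'})f\,d\pi-o_P(1)$.

For any $R$, an upper bound is
$$\frac{|B_R(I)|}n+\mathbf 1[S_R(I)\ne\emptyset]\,\frac1n\sum_jf(j)\mathbf 1[S_R(j)\ne\emptyset].$$
Use (6), and then let $z_0,R\to\infty$. By (5), both bounds tend to $\int\mathbf 1[WW'>0]f\,d\pi$. ∎

### B.3 Layers

Put $V_t=\sum_{s\le t}w(s)\lambda^s$. Summation by parts gives $M(\lambda^t)=1+\sum_{s=1}^tw(s)(\lambda^s-\lambda^{s-1})$. Therefore
$$(1-1/\lambda)V_t\le M(\lambda^t)\le V_t,\tag{13}$$
and $M(n)\to\infty$ when $w$ is not summable. By (2) and Lemma A.1,
$$\Big\|\sum_jw(d(I,j))\Big\|_2\le CM(n).\tag{14}$$

**Lemma B.2.** Let $w$ be non-summable, and suppose that $\xi_n\to\xi$ weakly along a sequence of sizes. For local $f$,
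$$\frac1{M(n)}\sum_jw(d(I,j))f(j)\to\int\Psi_\xi(WW')f(\tau')\,d\pi(\tau')\quad\text{in }L^2 .$$

*Proof.* Let $P_z=\int\psi_z(WW')f\,d\pi$. By dominated convergence, $z\mapsto P_z$ is continuous from $[0,\infty]$ to $L^2$. Let $\epsilon_{n,t}$ be the $L^2$ distance between $(\lambda^t\wedge n)^{-1}\sum_{j\in B_t(I)}f(j)$ and $P_{\lambda^t/n}$.

These errors are uniformly bounded. Lemma 1 and compactness of $[0,\infty]$ give
$$\lim_{t_0\to\infty}\limsup_n\sup_{t\ge t_0}\epsilon_{n,t}=0.$$
The radii $t<t_0$ have total $\xi_n$-mass at most $\lambda^{t_0}/M(n)\to0$. By (2), the left side in the lemma is therefore within $o(1)$ of $\int P_z\,d\xi_n$, which tends to $\int P_z\,d\xi$. ∎

Given a profile $\xi$ for each non-summable head, let $\Theta[\xi]$ be the output on the tree tokenset with $\Psi_\xi$ in place of $\Phi_n$. Then $\Theta(\mathcal T_n)=\Theta[\xi_n]$. The map $\xi\mapsto\Theta[\xi]$ is weakly continuous. This follows by dominated convergence in each layer, using $1-e^{-u}\le\Psi_\xi(u)\le1+u$ and (5).

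**Lemma B.3.** Fix $\Theta$, and suppose that all profiles converge along a sequence of sizes. At every layer, the graph hidden state $h_n(I)$ converges in probability to the tree hidden state $h(\tau)$. Moreover, $\Theta(G_n)\to\Theta[\xi]$ in probability.

*Proof.* The claim holds for the input features. Assume that it holds for the input of a layer. The denominator of a head, and each coordinate of its numerator, has the form
$$\Sigma_n=\sum_jw(d(I,j))\,F\big(h_n(I),h_n(j),d(I,j)\wedge T\big),$$
with $F$ bounded and Lipschitz.

*Bounded distances.* For fixed $R$, the part of $\Sigma_n$ with $j\in B_R(I)$ converges to the corresponding sum on $\tau$. To see this, replace the key state $h_n(j)$ by a $Q$-valued local function $g(j)$. By (7), the expected cost is at most $C_R\|h-g\|_2+o(1)$, and the same bound holds on the tree. After the replacement, convergence follows from the coupling. Now let $g\to h$ in $L^2(\pi)$.

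*Summable heads.* The remaining part of $\Sigma_n$, and of the tree sum, has expected size at most $C\sum_{t>R}w(t)\lambda^t$. This tends to $0$ as $R\to\infty$. The denominator is at least $e^{-L}$, so the ratio converges.

*Non-summable heads.* On the event that $\tau$ is finite, the component of $I$ agrees with $\tau$ except with probability $o(1)$. The bounded-distance case then applies. For infinite $\tau$ we use
$$\frac{\Sigma_n}{M(n)}\to\int\Psi_\xi(WW')\,F(h(\tau),h(\tau'),T)\,d\pi(\tau').\tag{15}$$

To prove (15), note that replacing $d\wedge T$ by $T$ costs $O(|B_T(I)|/M(n))\to0$. By (14) and the Stone–Weierstrass theorem, we may take $F(h,h',T)=F_1(h)F_2(h')$ with polynomial factors. By (7) and (14), replacing $F_2(h_n(j))$ by a local function $f(j)$ costs at most $C\|F_2\circ h-f\|_2+o(1)$ in $L^1$. The same holds on the right side, because $W\in L^2$. Lemma B.2 now gives (15). By (5), the limiting denominator is positive on infinite trees, so the ratio converges.

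*Unbiased heads.* Use the argument for (15) with normalization $n$, and with (6) in place of Lemma B.2.

Continuity of $\mathsf{upd}$ completes the induction. The pooled mean converges by (6) and one more local approximation. ∎

### B.4 Profiles

**Lemma B.4.** For non-summable $w$, the full sequence $\xi_n$ converges if and only if (1) holds. The limit is $\delta_0$ in the first case of (1), and $\delta_\infty$ in the second.

*Proof.* Suppose that $\xi_n\to\xi$. Taking $n=\lfloor\lambda^{k+\theta}\rfloor$ shows that $\xi$ is supported on $\lambda^{\mathbb Z-\theta}\cup\{0,\infty\}$. Using both $\theta=0$ and $\theta=1/2$ gives $\xi=(1-p)\delta_0+p\delta_\infty$ for some $p$.

The measure $\xi_{2n}$ is obtained from $\xi_n$ by reweighting with $(z\wedge2)/(z\wedge1)$, normalizing, and mapping $z\mapsto z/2$. Hence $p=2p/(1+p)$, so $p\in\{0,1\}$.

Now take $n=\lfloor\lambda^t\rfloor$. The radii $s\ge t$ give atoms in $[1,\infty]$, including all atoms above $2$, with total mass $nw(t)/M(n)$.

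- If $p=0$, this mass tends to $0$. By (13) it is at least $w(t)\lambda^t/(2V_t)$, which gives the first condition.
- If $p=1$, this mass tends to $1$. The atom of radius $t$ lies in $[1,2]$, so its mass $n\Delta(t)/M(n)$ tends to $0$. Thus $\Delta(t)/w(t)\to0$, which is the second condition.

Conversely, assume the first condition. Fix $\epsilon<1/\lambda$, and let $t$ be least with $\lambda^t\ge\epsilon n$. Then $\lambda^t\le n$, and by (13),
$$\xi_n([\epsilon,\infty])\le\frac{nw(t)}{M(\lambda^t)}\le\frac{Cw(t)\lambda^t}{\epsilon V_t}\to0 .$$

Assume instead the second condition. Since $\Delta(s)=o(w(s))$ and $V_t\to\infty$, we have $\sum_{s\le t}\Delta(s)\lambda^s=o(V_t)$. Fix $A\ge1$, and let $t$ be greatest with $\lambda^t\le An$. Then $M(n)\ge M(\lambda^t)/A$, so $\xi_n([0,A])\le A\,o(V_t)/M(\lambda^t)\to0$. ∎

**Lemma B.5.** Let $w$ be regular with rate $q\in(1/\lambda,1)$. If $\log_\lambda n\to\theta$ modulo $1$, then $\xi_n\to\xi^\theta$, where
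$$\xi^\theta\ \propto\ \sum_{j\in\mathbb Z}q^j(\lambda^{j-\theta}\wedge1)\,\delta_{\lambda^{j-\theta}} .$$
Moreover, $\xi^\theta=\xi^{\theta'}$ exactly when $\theta-\theta'\in\mathbb Z$.

*Proof.* Write $n=\lambda^{k+\theta_n}$ with $k$ an integer and $\theta_n\to\theta$. We have $\Delta(t)\sim(1-q)w(t)$ and $\Delta(\infty)=0$. The unnormalized weight of radius $k+j$, divided by $n\Delta(k)$, therefore tends to $q^j(\lambda^{j-\theta}\wedge1)$.

Choose $1/\lambda<q_-<q<q_+<1$. These ratios are bounded by $Cq_+^j$ for $j\ge0$ and by $C(q_-\lambda)^j$ for $j<0$, so dominated convergence applies. Shifting $\theta$ by $1$ only rescales the displayed sum. Distinct phases give disjoint sets of atoms. ∎

**Lemma B.6 (Two layers identify the profile).** Let $w$ be non-summable, and let $\xi\ne\xi'$ be probability measures on $[0,\infty]$. Some two-layer $\Theta\in\mathcal A_w$ has $\Theta[\xi]\ne\Theta[\xi']$.

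*Proof.* Let $g_1,g_2:(0,\infty)\to[0,1]$ be continuous with compact support, and take $T=1$. A head with a hard mask of radius $R$, zero logits and value $\mathbf 1[t=0]$ outputs $1/|B_R|$. The update can turn this into the two coordinates $g_l(\lambda^{-R}|B_R|/c_1)$, $l=1,2$. It can be chosen Lipschitz because only finitely many ball sizes give nonzero values.

In the second layer, average the second coordinate with a $w$-head with zero logits, and multiply by the first coordinate. Output the mean. By (8) and dominated convergence, as $R\to\infty$ the output under $\xi$ tends to
$$\iint_{W,W'>0}g_1(W)g_2(W')A_\xi(W,W')\,d\pi\,d\pi,\qquad A_\xi(a,a')=\frac{\Psi_\xi(aa')}{\int\Psi_\xi(aW)\,d\pi}.$$
Suppose that none of these networks separates $\xi$ from $\xi'$. Both kernels are continuous on $(0,\infty)^2$, so they agree at all pairs of positive points in the support of $W$.

Given the root type, $W$ is a compound Poisson variable with positive mean. Its conditional support therefore contains some $a>0$ and all multiples $ka$, $k\ge1$. For almost every root type, this conditional support lies in the support of $W$. With $u_0=a^2$, we conclude that for some $C_0>0$,
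$$\Psi_\xi(ku_0)=C_0\Psi_{\xi'}(ku_0)\qquad\text{for all }k\ge1.$$

Now
$$\Psi_\xi((k+1)u_0)-\Psi_\xi(ku_0)=\int_{[0,\infty)}e^{-ku_0z}\,\psi_z(u_0)\,d\xi(z).$$
For $k\ge1$ these are all the moments, in the variable $e^{-u_0z}\in(0,1]$, of the finite measure $e^{-u_0z}\psi_z(u_0)\,d\xi(z)$. Moments determine a finite measure on $[0,1]$, so $\xi=C_0\xi'$ on $[0,\infty)$. The identity at $k=1$ gives the same relation at $\infty$. Both are probability measures, so $\xi=\xi'$, a contradiction. ∎

### B.5 Convergence and Periodicity

*Proof of Theorem 1.* Every sequence of sizes has a subsequence along which all profiles converge. Along it, $\Theta(G_n)$ and $\Theta(\mathcal T_n)$ both tend to $\Theta[\xi]$. Outputs are bounded, so $\mathbb E|\Theta(G_n)-\Theta(\mathcal T_n)|\to0$ for each $\Theta$. By the Arzelà–Ascoli theorem and Lemma A.2, $\mathcal H$ has finite $\epsilon$-nets that are valid on all graphs and tree tokensets at once. This gives the uniform statement.

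Now let the biases be regular.

- A rate below $1/\lambda$ implies summability.
- At rate $1/\lambda$, consecutive terms $w(t)\lambda^t$ have ratio tending to $1$, so the first condition of (1) holds.
- Rate $1$ is the second condition of (1).

These heads are summable or have a fixed limiting profile. Give each remaining head its profile $\xi^\theta$, and let $F_\Theta(\theta)$ be the resulting output. It is $1$-periodic, and it is constant if no such head exists.

The kernel $\Psi_{\xi^\theta}$ is proportional to
$$\Phi^\theta(u)=(1-q)\sum_{j\in\mathbb Z}q^j\big(1-e^{-\lambda^{j-\theta}u}\big).\tag{16}$$
Concavity gives $\lambda^{-\delta}\Phi^\theta\le\Phi^{\theta+\delta}\le\Phi^\theta$ for $\delta\ge0$. By Lemma A.2, the functions $F_\Theta$ are uniformly Lipschitz. Lemma B.5 and the same subsequence and net argument finish the proof. ∎

*Proof of Theorem 2.* A summable bias satisfies (1), and its tree tokenset does not depend on $n$. Let $w$ be non-summable. If (1) holds, Lemmas B.3 and B.4 give convergence in probability to a constant. If (1) fails, then $\xi_n$ has two distinct limit points. By Lemmas B.6 and B.3, some Transformer has two distinct constant subsequential limits.

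For the last assertion, Lemmas B.5 and B.6 show that two-layer functions $F_\Theta$ separate the points of $\mathbb R/\mathbb Z$. We may run finitely many such networks in parallel, and let $\mathsf{pool}$ apply a polynomial to their outputs and clip to $[-1,1]$. The Stone–Weierstrass theorem gives density. ∎

*Proof of Corollary 1.* Otherwise there are $n_k\to\infty$ and $\Theta_k\in\mathcal H$ for which radius $k$ fails. Pass to a subsequence along which the profiles converge and the maps of $\Theta_k$ converge uniformly. By Lemmas A.2 and B.3, the final hidden states converge to some $h(\tau)$. By (8), $h$ depends only on the shape and features of $\tau$. It is therefore within $\epsilon/2$ in $L^1$ of a local function of these, a contradiction. ∎

### B.6 Generalization Bound

*Proof of Theorem 3(a).* For $\Theta\in\mathcal H$ put
$$\ell_\gamma(\theta)=\mathcal L\big(F^\gamma_\Theta(\theta),F^\gamma_{\Theta^*_\gamma}(\theta)\big).$$
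These functions are $1$-periodic and take values in $[0,1]$. They are $C_0$-Lipschitz for some $C_0\ge1$ independent of $\Theta$. Define
$$g_\gamma(s)=\ell_\gamma\big(\log_{\lambda_\gamma}(Nr^s)\big),\qquad\bar{\mathcal R}_N=\sum_\gamma\nu_\gamma\int_0^1g_\gamma(s)\,ds .$$

By Theorem 1, replacing the loss on a graph of size $n\ge N$ by $\ell_\gamma(\log_{\lambda_\gamma}n)$ has expected supremum error $o_N(1)$. Rounding the size costs $O(1/N)$.

Write $g_\gamma(U)=g_\gamma(0)+\int_0^1g'_\gamma(s)\mathbf 1[U>s]\,ds$. The empirical frequency of the event $\{\text{class }\gamma,\ U>s\}$ has expected error at most $\sqrt{\nu_\gamma/m}$. Summing over $\gamma$ gives
$$\mathbb E\sup_\Theta|\mathcal R_{\rm emp}-\bar{\mathcal R}_N|\le o_N(1)+C\sqrt{\Gamma/m}.\tag{17}$$

Let $\bar\ell_\gamma=\int_0^1\ell_\gamma$ and $x=\log_{\lambda_\gamma}r\ge1$. The average of $\ell_\gamma$ over any interval of length $x$ lies between $\lfloor x\rfloor\bar\ell_\gamma/x$ and $\lceil x\rceil\bar\ell_\gamma/x$. Hence, for all $N'$,
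$$\bar{\mathcal R}_{N'}\le2\bar{\mathcal R}_N,\qquad\sum_\gamma\nu_\gamma\bar\ell_\gamma\le2\bar{\mathcal R}_N .$$
Integrating the Lipschitz lower bound on one side of a maximum gives $\bar\ell_\gamma\ge(\max\ell_\gamma)^2/(2C_0)$. With Jensen's inequality we obtain, uniformly in $\Theta$ and in $n,N'\ge N$,
$$\mathcal R_{N',r}\le2\bar{\mathcal R}_N+o_N(1),\qquad\mathcal R_n\le2\sqrt{C_0\bar{\mathcal R}_N}+o_N(1).$$
Both claims now follow from (17). ∎

*Proof of Theorem 3(b).* Let $\eta=(1-\log_\lambda r)/4>0$. Take a finite grid $\{\theta_l\}$ in $\mathbb R/\mathbb Z$ with spacing at most $\eta$. By Theorem 2 there are two-layer networks whose limit functions exceed $3/4$ at $\theta_l$ and are below $1/4$ at distance at least $\eta$ from $\theta_l$.

Compose each output with a Lipschitz ramp that equals $0$ below $1/3$ and $1$ above $2/3$. Call the results $\Theta_l$. After padding, one class $\mathcal H$ contains all the networks $\pm\Theta_l$.

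The phases of the window $[N,rN]$ miss an open arc of length $4\eta$. So some $\theta_l$ is at distance at least $\eta$ from all of them. By Theorem 1, with probability $1-o_N(1)$ all $m$ training labels are $0$ under both targets $\Theta_l$ and $-\Theta_l$. Couple the two experiments by using the same graphs and the same internal randomness. On that event the learner returns the same predictor.

Along $n=\lfloor\lambda^{k+\theta_l}\rfloor$ we have $\Theta_l(G_n)=1$ with probability tending to $1$. Since $|a-1|+|a+1|\ge2$ for every real $a$, one of the two targets has upper limiting error at least $1-o_N(1)$. ∎

## C Resistance Encoding

We use Theorem 3 of Grimmett and Kesten (1984), with unit resistances. It states that in $G(n,p_n)$ with $np_n\to\lambda>1$, the resistance between two given vertices converges in distribution on $[0,\infty]$ to $\varrho(\tau)+\varrho(\tau')$. Here $\tau$ and $\tau'$ are independent Poisson($\lambda$) Galton–Watson trees.

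*Proof of Proposition 1.* Let $\varrho_R(i)$ be the resistance from $i$ to the shorted sphere $S_R(i)$, with value $\infty$ if the sphere is empty. On trees, $\varrho_R\uparrow\varrho$.

Let $I,J$ be independent uniform vertices. With probability tending to $1$ we have $d(I,J)>2R$. On that event, shorting all vertices outside $B_{R-1}(I)\cup B_{R-1}(J)$ gives $\mathrm{Res}(I,J)\ge\varrho_R(I)+\varrho_R(J)$. Therefore
$$\lim_n\mathbb E\big|\varsigma(\mathrm{Res}(I,J))-\varsigma(\varrho_R(I)+\varrho_R(J))\big|=\mathbb E\,\varsigma\big(\varrho(\tau)+\varrho(\tau')\big)-\mathbb E\,\varsigma\big(\varrho_R(\tau)+\varrho_R(\tau')\big).$$
The right side tends to $0$ as $R\to\infty$.

The quantity $\varsigma(a+a')$ is a continuous function of $(\varsigma(a),\varsigma(a'))\in[0,1]^2$. So, up to an arbitrarily small $L^1$ error, a resistance head is an unbiased head with the extra local feature $\varsigma(\varrho_R)$. The unbiased case of Lemma B.3 applies, since its Stone–Weierstrass step needs only continuity. The rest of the proof of Theorem 1 is unchanged. ∎

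## D Details of the Example

*Proof of Proposition 2.* Each kernel $\kappa_y$ has branching number $\lambda$ and eigenfunction $\varphi_y$. The variance formula for Poisson sums gives $\mathbb E(W_{t+1}-W_t)^2\le2c^2\lambda^{-t-1}$. Hence $W-\varphi_y(X_{\rm root})\to0$ in $L^2$ as $\lambda\to\infty$. In particular, the tree is infinite with probability tending to $1$.

For $q\lambda\ge2$ and $\theta\in\{0,\frac12\}$, the terms of (16) with $j\ge0$ sum to at most $1$. Those with $j<0$ sum to at most $u/(q\lambda-1)$. So $\Phi^\theta(u)\le1+u$. As $\lambda\to\infty$, locally uniformly in $u>0$,
$$\Phi^0(u)\to\phi(u):=1-(1-q)e^{-u},\qquad\Phi^{1/2}(u)\to q .$$

At phase $0$, uniform integrability gives
$$F^y_{\Theta_0}(0)\to\frac12\sum_{x=\pm1}\frac{\sum_{x'=\pm1}x'\,\phi(\varphi_y(x)\varphi_y(x'))}{\sum_{x'=\pm1}\phi(\varphi_y(x)\varphi_y(x'))}.$$
The function $\phi$ is strictly increasing, and $\varphi_y(y)>\varphi_y(-y)$. By symmetry, this limit equals $2\eta y$ for some $\eta>0$ depending only on $q$. This gives the first claim.

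At phase $1/2$, let $\epsilon_\lambda(\tau)$ be the largest total variation distance, over all heads, between the normalized base measure at $\tau$ and $\pi\otimes\delta_T$. The limits above give $\int\epsilon_\lambda\,d\pi\to0$.

Compare any $\Theta\in\mathcal H$ with the same network in which every head is unbiased. The differences $e_k$ of their hidden states satisfy $e_0=0$ and
$$e_{k+1}(\tau)\le C\Big(e_k(\tau)+\int e_k\,d\pi+\epsilon_\lambda(\tau)\Big),$$
where $C$ depends only on $\mathcal H$. The two outputs therefore differ by $o(1)$, uniformly in $\Theta$. The output of the unbiased network depends only on the law of the root feature, which is the same for both labels. This gives the second claim. ∎
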